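\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\G}{\mathbb{G}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Polynomial-Time Approximation Schemes for Connected Subgraph Detection in Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph scan statistic scores the connected subgraphs of a network and reports the best one. We give polynomial-time approximation schemes on planar graphs for Kulldorff's statistic, the expectation-based Poisson statistic and the elevated mean statistic. Counts and baselines are arbitrary. In time $n^{O(1/(\eps\delta))}$ we attain a fraction $1-\eps$ of the score of every connected cluster whose excess is at least a fraction $\delta$ of its count. A size bound $k$ is met within a factor $1+\eps$, and a second scheme meets it exactly when baselines are constant. If either planarity or the condition on $\delta$ is dropped, the log-likelihood ratio cannot be approximated within $n^{1-\kappa}$ for any $\kappa>0$, unless P${}={}$NP. The schemes follow from a general theorem: in a planar graph one can list polynomially many connected sets that approximate any fixed number of nonnegative totals of \emph{every} connected set. This also gives an exact-value projection onto connected supports with size $(1+\eps)k$, and approximation schemes for node-weighted Steiner tree and $k$-MST in planar graphs.
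\end{abstract}

\section{Introduction}
Disease outbreaks, crime hot spots and contaminated parts of a water network tend to be connected and irregular in shape. A standard way to find them is to solve
\begin{equation}\label{eq:scan}
\max_S F(S)\quad\text{s.t.}\quad S\in\M(\G,k).
\end{equation}
Here $\G=(\V,\mathbb{E})$ is a graph on $n$ vertices, $\M(\G,k)$ is the family of nonempty connected vertex sets of size at most $k$, and $F$ is a likelihood ratio statistic such as Kulldorff's~\cite{kulldorff}. In spatial surveillance $\G$ is typically the adjacency graph of a map, and so is planar.

Methods for Problem~(\ref{eq:scan}) are of three kinds. 1) \textbf{Search.} Branch and bound~\cite{speakman} and color coding~\cite{cadena} find optimal or nearly optimal clusters, in time exponential in a measure of cluster size. 2) \textbf{Heuristics.} Annealing, level sets and greedy merging~\cite{duczmal,patil,wang} handle large clusters, without a bound on the loss in score. 3) \textbf{Structured sparse optimization.} Zhou and Chen~\cite{zc} combine gradient steps with the approximate projections of~\cite{his}. They analyze this method under a weak restricted strong convexity (WRSC) condition. They point out that Kulldorff's statistic and the Poisson statistic violate that condition, and they leave guarantees for such functions open.

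Constant-factor algorithms for network design do not settle the question. Suppose that a cluster has $30\%$ more cases than expected. An algorithm that collects all of these cases while doubling the population at risk returns a set of score zero. To find moderate excess risk, one must preserve both the count and the baseline of the cluster almost exactly. We show that this is possible in every planar graph. Our contributions are the following.
\begin{itemize}
\item \textbf{Approximating all connected sets at once.} Given $d$ nonnegative vertex features, we compute in time $n^{O(d/\eps)}$ a list of connected sets that reproduces all $d$ totals of every connected set within $1\pm\eps$ (Theorem~\ref{thm:list}). We also give an approximation scheme for the heaviest connected set of size at most $k$ (Theorem~\ref{thm:head}). Both rest on a new decomposition theorem for planar graphs (Theorem~\ref{thm:dec}).
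\item \textbf{Approximation schemes for scan statistics.} All three statistics studied in~\cite{zc} can be approximated to any accuracy in polynomial time, at any fixed relative risk above one (Theorem~\ref{thm:scan}). To our knowledge these are the first such schemes for planar graphs.
\item \textbf{Hardness.} Neither planarity nor the bound on relative risk can be dropped. Without either one, polynomial factors are lost (Theorem~\ref{thm:hard}).
\end{itemize}
These are results about computational complexity. The exponents are large, and the algorithms are not practical substitutes for the nearly-linear time methods of~\cite{zc}.

Section~\ref{sec:form} defines the statistics and the problem. Section~\ref{sec:alg} gives the algorithms and their analysis, and Section~\ref{sec:app} applies them. Section~\ref{sec:hard} proves the hardness results. Sections~\ref{sec:rel} and~\ref{sec:con} cover related work and open questions.

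\section{Problem Formulation}\label{sec:form}
For a function $a$ on vertices we write $a(S)=\sum_{v\in S}a(v)$. The set $N(S)$ consists of the vertices outside $S$ that have a neighbor in $S$. Paths are identified with their vertex sets. We assume $n\ge2$ and $0<\eps\le1$. Running times count arithmetic operations and evaluations of $F$.

\subsection{Graph scan statistics}
Each vertex has a count $c(v)\ge0$ and a baseline $b(v)>0$. Put $C=c(S)$ and $B=b(S)$. The \emph{expectation-based Poisson statistic} (EBP) is
\[
F(S)=C\ln\frac CB+B-C.
\]
For \emph{Kulldorff's statistic}, scale the baselines so that $b(\V)=c(\V)=C_0>0$. Then
\[
F(S)=C\ln\frac CB+(C_0-C)\ln\frac{C_0-C}{C_0-B}.
\]
As usual when scanning for elevated rates, both are set to zero if $C\le B$. The \emph{elevated mean statistic} (EMS) of real observations $y(v)$ is $F(S)=y(S)/\sqrt{|S|}$. For EMS we let $c$ and $b$ denote the positive and negative parts of $y$.

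In all three cases, the \emph{contrast} of a set with $C>B$ is
\[
\delta(S)=1-B/C.
\]
A cluster with relative risk $C/B=q$ has contrast $1-1/q$.

\subsection{Problem statement}
Given $\delta\in(0,1]$, let
\[
F^*_\delta=\max\{F(S): S\in\M(\G,k),\ \delta(S)\ge\delta\},
\]
where we assume that some such $S$ exists. This is the optimum of Problem~(\ref{eq:scan}) whenever an optimal cluster has contrast at least $\delta$. We seek a connected set with score at least $(1-\eps)F^*_\delta$.

Our plan is to enlarge an optimal cluster slightly, so that dynamic programming can find an equally good one. The next definition describes the enlarged clusters. In a rooted tree decomposition, $\beta_x$ denotes the bag of node $x$. The \emph{cone} $\gamma_x$ is the union of the bags in the subtree of $x$.

\begin{definition}[Simple sets]
Let $\cF$ be a family of vertex sets of $\G$. Let $\cP$ be a family of paths of $\G$ that includes all one-vertex paths. A set $S\subseteq\V$ is \emph{$(\cF,\cP,h)$-simple} if $\G$ has a rooted tree decomposition in which every node $x$ has at most two children, $\beta_x$ and $\gamma_x$ belong to $\cF$, and $S\cap\beta_x$ is a union of at most $h$ members of $\cP$.
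\end{definition}

The bags may be large, and the decomposition may depend on $S$. Every connected component of a simple set is simple, because a path inside the set lies in a single component.

\section{Algorithms}\label{sec:alg}
We first show how to optimize over simple sets. We then show that every vertex set of a planar graph is close to a simple set. The two approximation algorithms combine these facts.

\subsection{Algorithm \textsc{Assemble}}
The input consists of $\G,\cF,\cP,h$, integer features $z:\V\to\{1,\dots,M\}^d$, and a prize $\pi:\V\to\mathbb{R}_{\ge0}$.

A \emph{trace} is a union of at most $h$ members of $\cP$, possibly empty. A \emph{context} is a triple $(\beta,\gamma,D)$ with $\beta,\gamma\in\cF$ and $D$ a trace. A set $Y$ \emph{fits} this context if $Y\subseteq\gamma$ and $Y\cap\beta=D$. Its \emph{type} in the context consists of
\begin{itemize}
\item the partition of $D$ induced by the components of $\G[Y]$,
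\item the number of components of $\G[Y]$ that miss $D$, and
\item the vector $z(Y)$.
\end{itemize}

\begin{algorithm}[h]
\caption{\textsc{Assemble}}
\begin{algorithmic}[1]
\State $\cT\gets\{\emptyset\}$
\For{$|\cF|^2$ rounds}
\State $\mathcal{C}\gets\{D\cup Y_1\cup Y_2: D\text{ a trace},\ Y_1,Y_2\in\cT\}$
\State $\cT\gets\{\emptyset\}$
\State For each context and each type that occurs, add to $\cT$ a fitting member of $\mathcal{C}$ of that type with largest prize.
\EndFor
\State \textbf{return} the nonempty connected members of $\cT$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:dp}
\textsc{Assemble} runs in time $|\cF|^{O(1)}|\cP|^{O(h)}(nM)^{O(d)}$. For every nonempty connected $(\cF,\cP,h)$-simple set $S$, its output contains a set $\hat S$ with $z(\hat S)=z(S)$ and $\pi(\hat S)\ge\pi(S)$.
\end{lemma}
\begin{proof}
There are at most $(|\cP|+1)^h$ traces. A trace has at most $h$ components, so at most $n^h$ partitions of it can occur. Since $|\cP|\ge n$, the time bound follows.

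Take a decomposition that shows $S$ to be simple. If a node and one of its descendants have the same bag and the same cone, replace the subtree of the former by that of the latter. We may therefore assume that the tree has height at most $|\cF|^2$, where leaves have height one.

Put $D_x=S\cap\beta_x$ and $Y_x=S\cap\gamma_x$. A \emph{match} for $x$ is a set that fits $(\beta_x,\gamma_x,D_x)$, has the type of $Y_x$, and has prize at least $\pi(Y_x)$. We show by induction that, after round $i$, the family $\cT$ contains a match for every node of height at most $i$.

Let $x$ be such a node, with children $1$ and $2$. A missing child is given an empty bag and cone. Let $Y_1',Y_2'$ be their matches from the previous round. Put
\[
Y'=D_x\cup Y_1'\cup Y_2',\qquad J=D_x\cup D_1\cup D_2 .
\]
The sets $O_j=\gamma_j\setminus\beta_j$ are disjoint from each other and from all three bags, and $N(O_j)\subseteq\beta_j$. Both $Y_x$ and $Y'$ consist of $J$ together with subsets of $O_1$ and $O_2$. Hence $Y'$ fits the context of $x$, with $z(Y')=z(Y_x)$ and $\pi(Y')\ge\pi(Y_x)$.

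Every edge of $\G[Y']$ lies in $\G[J]$, $\G[Y_1']$ or $\G[Y_2']$, and the analogous statement holds for $Y_x$. Since $Y_j'$ and $Y_j$ have the same type, $Y'$ and $Y_x$ induce the same partition of $J$ and have equally many components that miss $J$. So $Y'$ is a match for $x$, and Line~5 keeps a match.

A match for the root has as many components as $S$, so it is connected.
\end{proof}

\subsection{Decomposing a planar graph}

\begin{theorem}\label{thm:dec}
Given a planar graph $\G$ with positive vertex weights $w$, one can compute in time $n^{O(1)}$ families $\cF$ and $\cP$ with the following property. For every $S\subseteq\V$ and every integer $m\ge24$, there is $W\subseteq\V$ such that
\[
w(W)\le\frac{24}{m}\,w(S)
\]
and $S\cup W$ is $(\cF,\cP,16m+24)$-simple.
\end{theorem}

The added weight is measured against $w(S)$, however small this is compared with $w(\V)$. The set $S$ need not be connected.

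We will cut the graph along two kinds of paths. Paths along a level set of the distance from a root are used when they contain few vertices of $S$. Paths toward the root are added to $W$. They are used only where no path of the first kind is available, and this lets us charge their weight to $S$. We set up the notation and prove two lemmas before proving the theorem.

\smallskip\noindent\textbf{Triangulation.}
We make $\G$ an induced subgraph of a simple triangulation $\HH$ of the sphere with $O(n)$ vertices. To do so, pad $\G$ to at least three vertices and add edges until it is a triangulation. Subdivide each added edge, and then place in every face a new vertex joined to the whole boundary of that face. Each new vertex receives weight $w(\V)+1$. In this subsection, adjacency refers to $\HH$.

\smallskip\noindent\textbf{Levels.}
Fix a root $r$. Let $\hi(v)$ be the least weight of a path from $r$ to $v$, counting both ends. Put
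\[
\lo(v)=\hi(v)-w(v),\qquad I(v)=(\lo(v),\hi(v)].
\]
Fix a tree of least-weight paths from $r$. Then $\lo(u)\le\hi(v)$ whenever $u$ and $v$ are adjacent, with equality if $v$ is the parent of $u$. A \emph{vertical path} is the tree path from a vertex to one of its ancestors, or a single vertex. The intervals $I(v)$ along a vertical path are disjoint.

For real $t>\hi(r)$, a \emph{cap of level $t$} is a connected component of $\{v:\lo(v)\ge t\}$. There are $O(n^2)$ distinct caps.

\begin{lemma}\label{lem:cap}
Let $U$ be a cap of level $t$.
\begin{enumerate}
\item $U$ contains all descendants of its vertices, and $r\notin U$. Two caps that intersect or are adjacent are nested.
\item Every $v\in N(U)$ has $t\in I(v)$.
\item $N(U)$ is the vertex set of a path of $\HH$, which can be found in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 holds because $\lo$ increases from parent to child and the sets $\{\lo\ge t\}$ are nested. For part 2, let $v\in N(U)$ be adjacent to $u\in U$. Then $\lo(v)<t\le\lo(u)\le\hi(v)$.

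For part 3, the set $\{\lo<t\}$ contains $r$ and is closed under taking parents, so it is connected. Every other cap of level $t$ is adjacent to it. Thus both $U$ and its complement are connected, and the edges leaving $U$ form a cycle in the dual graph. List these edges in cyclic order and record their ends in $N(U)$. Consecutive edges lie on a common triangle, so consecutive recorded vertices are equal or adjacent. It suffices to show that the occurrences of each vertex are cyclically consecutive.

Suppose that edges $e,e'$ record the same vertex $x$, and that vertices $y,y'\ne x$ are recorded on the two stretches between them. The edges $e,e'$ and a path in $U$ form a cycle of $\HH$. The dual cycle crosses it exactly twice, so $y$ and $y'$ lie on opposite sides of it. By part 2, the parents of $y$ and $y'$ belong to $\{\hi<t\}$. This set is connected and avoids $U\cup N(U)$, so it avoids the cycle. This is a contradiction.
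\end{proof}

Fix one such path for each cap, and call it the \emph{rim} of the cap. A \emph{segment} is a vertical path or a subpath of a rim. There are $n^{O(1)}$ segments, and they do not depend on $S$.

\begin{lemma}\label{lem:sperner}
Let $A_1,\dots,A_q$, with $1\le q\le3$, be disjoint, connected and pairwise adjacent vertex sets. Let $R$ be a component of $\HH-\bigcup_iA_i$ that is adjacent to each of them. Give color $i$ to $A_i$, and color $R$ arbitrarily with $1,\dots,q$. Then some clique $Q\subseteq R\cup N(R)$ of size $q$ meets $R$ and has all $q$ colors.
\end{lemma}
\begin{proof}
For $q=1$ take any vertex of $R$. For $q=2$ take a path from $A_1$ to $A_2$ with nonempty interior in $R$, and on it an edge whose ends differ in color.

Let $q=3$. There is a cycle made of three nonempty paths $P_i\subseteq A_i$. Keep only the closed disk bounded by this cycle that contains $R$. The part of $A_i$ in the disk is connected, since a path of $A_i$ can leave the disk only through $P_i$.

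Add a vertex outside the disk, joined to the whole cycle. This vertex and $R$ are each adjacent to all three sets $A_i$. A planar graph has no $K_{3,3}$ minor. Hence no other component of $\HH-\bigcup_iA_i$ in the disk is adjacent to all three sets. Likewise no face in the disk has a vertex in each of them, as we could place a further vertex in that face.

Give each other component in the disk the color of one adjacent $A_i$. A face that meets such a component then has at most two colors. The boundary of the disk consists of three paths colored $1$, $2$ and $3$. By Sperner's lemma, some face in the disk has all three colors. By the above, this face meets $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Fix $S$ and $m$. Call a cap $U$ \emph{light} if $|S\cap N(U)|\le m$, and \emph{heavy} otherwise. We divide each rim into disjoint subpaths, called \emph{tiles}, each containing at most $m$ vertices of $S$. The rim of a light cap is a single tile. The rim of a heavy cap is divided into
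\[
\lceil|S\cap N(U)|/m\rceil\le2|S\cap N(U)|/m
\]
tiles. Tiles of different caps may overlap.

\smallskip\noindent\textbf{Step 1: the recursion.}
We build a rooted tree of pairs $(R,A)$, where the \emph{piece} $A$ is a nonempty connected subset of the \emph{region} $R$. At the root, $R$ is the vertex set of $\HH$ and $A=\{r\}$. The regions of the children of $(R,A)$ are the components of $\HH[R\setminus A]$. We maintain the following invariant.

\begin{quote}
Every non-root region $R$ is adjacent to exactly $q$ pieces $A_1,\dots,A_q$ of its ancestors, where $1\le q\le3$. These pieces are pairwise adjacent, and $R$ is a component of $\HH-\bigcup_iA_i$.
\end{quote}

It holds for the children of the root. To preserve it, it suffices to choose a connected $A\subseteq R$ adjacent to every $A_i$. Indeed, the neighbors of a child region lie in the pairwise adjacent sets $A,A_1,\dots,A_q$. The child is adjacent to $A$, and it cannot be adjacent to four of these sets, because $\HH$ has no $K_5$ minor.

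\smallskip\noindent\textbf{Step 2: legs.}
Fix a non-root region $R$. Call $v\in R$ \emph{dark} if every tile containing $v$ lies entirely in $R$, and \emph{exposed} otherwise.

From each $x\in R$ we walk as follows. While the current vertex is a dark vertex of $R$, move to its parent. If we reach an exposed vertex, follow a tile through it toward a vertex outside $R$. Stop on leaving $R$. The walk does leave $R$, because $r\notin R$.

The part of the walk inside $R$ is the \emph{leg} of $x$. It consists of a vertical path of dark vertices followed by a subpath of a tile, and either part may be empty. The vertices of the second part are exposed, so the leg is a path. Give $x$ color $i$ if its walk ends in $A_i$.

Let $Q$ be the clique from Lemma~\ref{lem:sperner}. From now on we consider only the legs of the vertices of $Q\cap R$. There are at most three.

\smallskip\noindent\textbf{Step 3: the piece.}
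Let $v$ be a dark vertex on one of these legs, other than the first vertex of that leg. Its predecessor $u$ on the leg is a child of $v$. Every $t\in I(v)$ satisfies $\hi(r)<t\le\lo(u)$. So $u$ lies in a cap of level $t$, and $v$ lies on the rim of that cap. We say that the leg \emph{exits} this cap at $v$. There are two cases.

\emph{Case 1: no leg exits a light cap.} Let $A$ be the union of the legs. It is connected because $Q\cap R$ is a clique. It is adjacent to each $A_i$, because the vertex of $Q$ with color $i$ either lies in $A_i$ or has a leg that ends next to $A_i$. From each leg we put into $W$ the dark vertices after its first vertex.

\emph{Case 2: some leg exits a light cap.} By Lemma~\ref{lem:cap}, a cap exited by a leg contains the first vertex of that leg. Since $Q$ is a clique, all exited caps are nested. Let $U$ be the largest light one. Then
\begin{equation}\label{eq:light}
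\text{every exit from a light cap lies in }U\cup N(U).
\end{equation}
The rim of $U$ is a single tile and contains a dark vertex, so $N(U)\subseteq R$. By the invariant, the complement of $R$ is connected. It contains $r$ and avoids $N(U)$, so it avoids $U$. Therefore
\[
Q\subseteq U\cup N(U)\subseteq R .
\]
In particular there is one leg of each color. Each leg starts in $U\cup N(U)$. It ends outside $U$, because its last vertex has a neighbor outside $R$. So it meets $N(U)$. Its \emph{tail} is the part strictly after its last vertex in $N(U)$. The tail may be empty, and it avoids $U\cup N(U)$.

Let $A$ be the union of $N(U)$ and the tails. This set is connected. It contains the last vertex of each leg, so it is adjacent to every $A_i$. We put the dark vertices of the tails into $W$.

The recursion ends, and its pieces partition the vertices of $\HH$. Every non-root pair $(R,A)$ has the following properties, the last by~(\ref{eq:light}) in Case~2.
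\begin{enumerate}
\item[(a)] $A$ is a union of at most seven segments.
\item[(b)] $W\cap A$ is a union of at most three vertical paths. The rest of $A$ is covered by three vertices and four tiles.
\item[(c)] For every $v\in W\cap A$ and $t\in I(v)$, the vertex $v$ lies on a tile of a heavy cap of level $t$, and this tile lies in $R$.
\end{enumerate}

\smallskip\noindent\textbf{Step 4: the weight of $W$.}
Fix $t>\hi(r)$, and let $s_t$ be the number of $v\in S$ with $t\in I(v)$. Suppose that there are $g$ heavy caps of level $t$, and let $e=\sum_U|S\cap N(U)|$, summed over these caps.

Contract each of them to a vertex. By Lemma~\ref{lem:cap}, we obtain a simple bipartite planar graph with $e$ edges between these $g$ vertices and the $s_t$ vertices above. Hence $e\le2(g+s_t)$. Also $e\ge mg\ge4g$, so $e\le4s_t$. The heavy caps of level $t$ therefore have at most $8s_t/m$ tiles.

Charge each $v\in W$ with $t\in I(v)$ to the tile given by~(c). A tile charged by the pair $(R,A)$ lies in $R$ and meets $A$. No second pair $(R',A')$ has this property. If it did, the two regions would intersect, so one pair would be a descendant of the other, say $R'\subseteq R\setminus A$. The tile could not then both lie in $R'$ and meet $A$.

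A vertical path has at most one vertex whose interval contains $t$. By (b), each tile is thus charged at most three times, and
\[
|\{v\in W:t\in I(v)\}|\le24s_t/m .
\]
The interval $I(v)$ has length $w(v)$, and $r\notin W$. Integrating over $t>\hi(r)$ gives $w(W)\le24w(S)/m$. Since $m\ge24$, this is at most $w(\V)$. So $W$ contains none of the vertices added to $\G$.

\smallskip\noindent\textbf{Step 5: the families.}
Give $(R,A)$ the bag $\beta=A\cup A_1\cup\dots\cup A_q$, with $q=0$ at the root. A piece occurs in its own node and in those descendants whose regions are adjacent to it. These nodes form a subtree. Every edge lies inside a piece or joins a piece to the piece of an ancestor, so it lies in a bag. We thus have a tree decomposition of $\HH$.

Order the child regions $R_1,\dots,R_s$ of $(R,A)$ by their least vertices. Replace the node by a chain of $s$ nodes with bag $\beta$, if $s\ge1$. The $i$th of them has as children the $(i-1)$st and the subtree of $R_i$. Its cone is $\beta\cup R_1\cup\dots\cup R_i$.

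Each bag and cone is now determined by at most four pieces, one vertex of $R$, and the index $i$. By (a), there are $n^{O(1)}$ such descriptions, and they can be enumerated without knowing $S$ or $m$. Let $\cF$ consist of the sets so described, intersected with $\V$. Let $\cP$ consist of the vertical paths contained in $\V$. These are paths of $\G$, because $\G$ is induced in $\HH$.

Intersecting the bags with $\V$ gives a tree decomposition of $\G$. By (b), the set $S\cup W$ meets each piece in a union of at most $4m+6$ members of $\cP$. So it meets each bag in a union of at most $16m+24$.
\end{proof}

\subsection{Algorithm \textsc{Planar-List} and its analysis}
The input is a planar graph, features $a_1,\dots,a_d:\V\to\mathbb{R}_{\ge0}$, and a prize $\pi:\V\to\mathbb{R}_{\ge0}$. By adding a feature if necessary, we assume $a_1\equiv1$.

\begin{algorithm}[h]
\caption{\textsc{Planar-List}}
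\begin{algorithmic}[1]
\State $m\gets\lceil48d/\eps\rceil$, \ $M\gets\lfloor4n/\eps\rfloor+1$
\For{all choices of values $M_j\in\{a_j(v):v\in\V\}$}
\State In a fresh copy of the input, delete each $v$ with $a_j(v)>M_j$ for some $j$. Ignore features with $M_j=0$.
\State $\theta_j\gets\eps M_j/(4n)$, \ $z_j(v)\gets\lfloor a_j(v)/\theta_j\rfloor+1$
\For{all choices of $Z_j\in\{1,\dots,nM\}$}
\State Compute $\cF,\cP$ for $w(v)=\sum_jz_j(v)/Z_j$.
\State Run \textsc{Assemble} with $h=16m+24$.
\EndFor
\EndFor
\State \textbf{return} all sets returned by these runs
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:list}
\textsc{Planar-List} runs in time $n^{O(d/\eps)}$ and returns a list of connected sets. For every nonempty connected $S\subseteq\V$, the list contains a set $\hat S$ with $\pi(\hat S)\ge\pi(S)$ and
\[
(1-\eps)a_j(S)\le a_j(\hat S)\le(1+\eps)a_j(S)\quad(1\le j\le d).
\]
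\end{theorem}
\begin{proof}
The time bound follows from Lemma~\ref{lem:dp} and Theorem~\ref{thm:dec}. Consider the run with $M_j=\max_{v\in S}a_j(v)$ and $Z_j=z_j(S)$. No vertex of $S$ is deleted, and the ignored features vanish on the remaining graph. For every other feature and every remaining set $Y$,
\begin{equation}\label{eq:round}
a_j(Y)\le\theta_jz_j(Y)\le a_j(Y)+\tfrac\eps4a_j(S).
\end{equation}

Since $w(S)\le d$, Theorem~\ref{thm:dec} gives a set $W$ with $w(W)\le\eps/2$. Hence $z_j(W)\le\eps Z_j/2$ for each $j$. Let $S'$ be the component of $S\cup W$ that contains $S$. It is connected and simple. Lemma~\ref{lem:dp} gives a listed set $\hat S$ with $\pi(\hat S)\ge\pi(S')\ge\pi(S)$ and
\[
z_j(S)\le z_j(\hat S)=z_j(S')\le(1+\eps/2)z_j(S).
\]
By~(\ref{eq:round}), $a_j(\hat S)$ is at least $(1-\eps/4)a_j(S)$ and at most $(1+\eps/2)(1+\eps/4)a_j(S)\le(1+\eps)a_j(S)$.
\end{proof}

\subsection{Algorithm \textsc{Planar-Head} and its analysis}
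We now maximize $\pi$ over $\M(\G,k)$ with no slack in $k$. Pruning the output of \textsc{Planar-List} does not suffice, since much of the prize may lie at the two ends of a long path. We instead apply Theorem~\ref{thm:dec} only where the solution is thick, and pay for the added vertices by shortening one part of the solution.

We may assume that $\G$ is connected. Put $p=\lceil2/\eps\rceil$ and $m=144p$. For every nonempty $K\subseteq\V$ with $|K|\le2p$, \textsc{Planar-Head} does the following.
\begin{enumerate}
\item Form the layers $\Lambda_0=K,\Lambda_1,\dots,\Lambda_n=\emptyset$, where $\Lambda_i$ is the set of vertices at graph distance $i$ from $K$.
\item For $i<j$, let the \emph{band} $\G_{ij}$ be the graph induced by the layers strictly between $i$ and $j$. For each nonempty band, compute the families $\cF_{ij},\cP_{ij}$ of Theorem~\ref{thm:dec} with unit weights.
\item Let $\cF$ consist of the sets $\Lambda_0\cup\dots\cup\Lambda_j$, the sets $\Lambda_i\cup\Lambda_j$, and the sets $X\cup\Lambda_i\cup\Lambda_j$ with $X\in\cF_{ij}$. Let $\cP$ consist of all single vertices and all members of the $\cP_{ij}$.
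\item Run \textsc{Assemble} with $z\equiv1$ and $h=16m+24+16p$.
\end{enumerate}
Among all sets of size at most $k$ so found, it returns one of largest prize.

\begin{theorem}\label{thm:head}
On a planar graph, \textsc{Planar-Head} runs in time $n^{O(1/\eps)}$ and returns $\hat S\in\M(\G,k)$ with
\[
\pi(\hat S)\ge(1-\eps)\max_{S\in\M(\G,k)}\pi(S).
\]
\end{theorem}
\begin{proof}
The time bound follows from Lemma~\ref{lem:dp}. Let $S$ be optimal, and let $T$ be a rooted spanning tree of $\G[S]$.

\smallskip\noindent\textbf{Step 1: parts of small prize.}
Process $T$ from the leaves upward. Whenever the remaining subtree of a vertex has prize greater than $\pi(S)/p$, select that vertex and remove its subtree. Fewer than $p$ vertices are selected. Add the root of $T$, and close the set under lowest common ancestors. The resulting set $K$ has at most $2p$ vertices.

Each component of $T-K$ has prize at most $\pi(S)/p$, and has one or two neighbors in $T$. Call those with two neighbors \emph{links}. There are fewer than $2p$ links. Collect the other components greedily into \emph{groups}, closing a group once its prize exceeds $\pi(S)/p$. This gives at most $p$ groups. A \emph{part} is a link or a group. There are at most $3p$ parts, each of prize at most $2\pi(S)/p\le\eps\pi(S)$.

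\smallskip\noindent\textbf{Step 2: marking.}
Mark the vertices of $K$. Removing a link $Z$ splits $T$ into two trees, and so splits $K$ into sets $K_1,K_2$. Let $g$ be the distance between $K_1$ and $K_2$ in $\G$.

Consider the path of $T$ that crosses $Z$. For each $1\le i\le g/2$, mark a vertex of this path at distance $i$ from $K_1$. For each $1\le i<g/2$, mark one at distance $i$ from $K_2$. The distances from any vertex to $K_1$ and $K_2$ sum to at least $g$. So these are $g-1$ distinct vertices of $Z$, and a vertex marked with index $i$ lies in $\Lambda_i$. Each link thus has at most two marked vertices in any layer.

\smallskip\noindent\textbf{Step 3: making room.}
Let $\xi$ be the largest number of unmarked vertices in a part, and delete a part that attains it. If there are no parts, put $\xi=0$ and delete nothing. If the deleted part is a link, add a shortest path between its sets $K_1$ and $K_2$, and mark the $g-1$ inner vertices of that path. At most two of them lie in any layer.

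The result is a connected set $S_1$ with
\[
|S_1|\le k-\xi,\qquad\pi(S_1)\ge(1-\eps)\pi(S).
\]
It has at most $4p$ marked vertices in each layer, and at most $3p\xi$ unmarked vertices in total.

Call a layer \emph{sparse} if it contains at most $8p$ vertices of $S_1$. In any other layer, more than half of the vertices of $S_1$ are unmarked. So at most $6p\xi$ vertices of $S_1$ lie outside the sparse layers.

\smallskip\noindent\textbf{Step 4: decomposing.}
The layers $\Lambda_0$ and $\Lambda_n$ are sparse. For each pair of consecutive sparse layers $\Lambda_i,\Lambda_j$ with a nonempty band, apply Theorem~\ref{thm:dec} to the part of $S_1$ in $\G_{ij}$. The union $W$ of the added sets satisfies
\[
|W|\le\frac{24}{m}\cdot6p\xi=\xi .
\]
Add $\Lambda_i\cup\Lambda_j$ to every bag of the decomposition of $\G_{ij}$.

For each pair of consecutive sparse layers, create a node with bag $\Lambda_i\cup\Lambda_j$. Its children, where they exist, are the node of the preceding pair and the root of the decomposition of $\G_{ij}$. Its cone is $\Lambda_0\cup\dots\cup\Lambda_j$. Edges of $\G$ join equal or consecutive layers, so this is a tree decomposition of $\G$. It shows that $S_1\cup W$ is $(\cF,\cP,h)$-simple.

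The component of $S_1\cup W$ containing $S_1$ is therefore simple. It has at most $k$ vertices and prize at least $(1-\eps)\pi(S)$. Lemma~\ref{lem:dp} completes the proof.
\end{proof}

\section{Applications on Graph Scan Statistics}\label{sec:app}

\begin{theorem}\label{thm:scan}
Let $\G$ be planar, and let $F$ be Kulldorff's statistic, EBP or EMS.
\begin{enumerate}
\item In time $n^{O(1/(\eps\delta))}$ one can find a connected set $\hat S$ with $|\hat S|\le(1+\eps)k$ and $F(\hat S)\ge(1-\eps)F^*_\delta$.
\item Suppose that the baselines are constant or, for EMS, that the observations are nonnegative. Then the same score can be attained with $|\hat S|\le k$, in time $n^{O(\ln(e/\eps)/(\eps\delta))}$.
\end{enumerate}
\end{theorem}

With $k=n$, part 1 is an approximation scheme for the scan over all connected sets, with arbitrary baselines. For EMS with nonnegative observations every set of positive score has contrast one, so part 2 needs no condition on the contrast.

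\begin{proof}
For the two count statistics, integration shows that, when $C>B$,
\[
F(C,B)=\int_B^C\phi(u)\,du,\qquad\phi(u)=\frac{C-u}{\nu(u)} .
\]
Here $\nu(u)=u$ for EBP, and $\nu(u)=u(1-u/C_0)$ for Kulldorff's statistic. In both cases $F$ is nondecreasing in $C$ and nonincreasing in $B$. The functions $\phi(u)$ and $\nu(u)/u$ are nonincreasing on $(0,C)$.

Let $S$ attain $F^*_\delta$, with totals $C$ and $B$. On $[B,C]$ we have $\nu(u)\le C\nu(B)/B$, so
\begin{equation}\label{eq:low}
F(C,B)\ge\frac{B(C-B)^2}{2C\nu(B)}\ge\frac\delta2\,B\phi(B).
\end{equation}

\emph{Part 1.} Run \textsc{Planar-List} with features $1$ and $b$, prize $c$, and accuracy $\eta=\eps\delta/2$. Return the best listed set of size at most $(1+\eps)k$. The list contains a set $Y$ with
\[
|Y|\le(1+\eta)|S|,\quad b(Y)\le(1+\eta)B,\quad c(Y)\ge C.
\]
For the count statistics, monotonicity and~(\ref{eq:low}) give
\[
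F(Y)\ge F(S)-\eta B\phi(B)\ge(1-\eps)F(S).
\]
For EMS, $y(Y)\ge C-(1+\eta)B\ge(1-\eta/\delta)y(S)$. Hence
\[
F(Y)\ge\frac{1-\eta/\delta}{\sqrt{1+\eta}}\,F(S)\ge(1-\eps)F(S).
\]

\emph{Part 2.} Put $\theta=\eps/(4\ln(e/\eps))$, so that $\theta\ln(e/\theta)\le\eps$. Run \textsc{Planar-Head} with prize $c$ and accuracy $\theta\delta$, once for each size bound up to $k$, and return the best output. The run with bound $|S|$ gives a set $Y$ with $|Y|\le|S|$ and
\[
c(Y)\ge(1-\theta\delta)C\ge C':=C-\theta(C-B).
\]
For EMS this proves the claim. For the count statistics we have $b(Y)\le B$, so $F(Y)\ge F(C',B)$. Moreover,
\[
F(C,B)-F(C',B)=\int_B^C\!\phi(u)\min\Big\{1,\frac{\theta(C-B)}{C-u}\Big\}du .
\]
The first factor is nonincreasing. The second is nondecreasing, with mean $\theta\ln(e/\theta)$ on $[B,C]$. By Chebyshev's integral inequality, the integral is at most $\eps F(C,B)$.
\end{proof}

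Theorem~\ref{thm:list} applies in the same way to any score that depends on a fixed number of nonnegative totals and is stable under small relative changes in them. We record two further consequences.

\begin{corollary}[Projection oracles]
Let $\G$ be planar and $\mathbf{x}\in\mathbb{R}^n$. In time $n^{O(1/\eps)}$ one can find a connected $\hat S$ with $|\hat S|\le(1+\eps)k$ such that, for all $S\in\M(\G,k)$,
\[
\|\mathbf{x}_{\hat S}\|_2\ge\|\mathbf{x}_S\|_2,\qquad
\|\mathbf{x}-\mathbf{x}_{\hat S}\|_2\le\|\mathbf{x}-\mathbf{x}_S\|_2 .
\]
In the same time one can find $\hat S\in\M(\G,k)$ with $\|\mathbf{x}_{\hat S}\|_2\ge(1-\eps)\|\mathbf{x}_S\|_2$ for all $S\in\M(\G,k)$.
\end{corollary}
\begin{proof}
Use $\pi(v)=x_v^2$ in Theorems~\ref{thm:list} and~\ref{thm:head}.
\end{proof}

The first oracle has head and tail constants $c_H=c_T=1$. The oracles used in~\cite{zc} have $c_H=\sqrt{1/14}$ at size $2k$ and $c_T=\sqrt7$ at size $5k$.

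\begin{corollary}[Network design]\label{cor:net}
In planar graphs with nonnegative costs on vertices and edges, the Steiner tree problem, the $k$-MST problem, and the problem of finding a cheapest tree that collects a given quota of nonnegative prize can each be approximated within $1+\eps$ in time $n^{O(1/\eps)}$.
\end{corollary}
\begin{proof}
Subdivide each edge with a vertex that carries its cost and has no prize. Apply Theorem~\ref{thm:list} with cost as a feature, and take the cheapest listed set that meets the quota. Steiner tree is the case of unit prizes on the terminals, with their number as the quota. For $k$-MST, give a unit prize to every original vertex.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}
Let $\Phi=F$ for Kulldorff's statistic and EBP, and let $\Phi=\max\{F,0\}^2$ for EMS. Up to a constant factor, $\Phi$ is the log-likelihood ratio. In this section $k=n$, and the input graph may have isolated vertices. We use these only to normalize Kulldorff's statistic.

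\begin{theorem}\label{thm:hard}
Fix one of the three statistics and $0<\kappa<1$. Unless P${}={}$NP, no polynomial-time algorithm always returns a connected set $\hat S$ with $\Phi(\hat S)\ge n^{-1+\kappa}\Phi(S)$ in either of these settings:
\begin{enumerate}
\item $\G$ is planar, and $S$ ranges over all connected sets;
\item $\G$ is arbitrary, and $S$ ranges over the connected sets of contrast at least $\delta$, for any fixed $0<\delta<1$.
\end{enumerate}
\end{theorem}

A \emph{gadget} is a graph with a distinguished root, integer counts $c\ge0$ and integer baselines $b\ge1$, written in unary. A vertex set $Y$ is \emph{profitable} if it is connected, contains the root, and has $c(Y)>b(Y)$.

\begin{lemma}\label{lem:amp}
An algorithm for setting 1 can be used to find, in polynomial time, a profitable set in any planar gadget that has one. An algorithm for setting 2 can be used to find a profitable set in any gadget that has one with $b(Y)\le(1-\delta)c(Y)$.
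\end{lemma}
\begin{proof}
Let $P\ge2$ be the sum of all counts and baselines. Take $L=P^{\lceil10/\kappa\rceil}$ copies of the gadget, and join their roots in a path. Add at most $LP$ isolated vertices, with $(c,b)=(2,1)$ or $(0,1)$, so that the total count equals the total baseline. The graph has $n\le2LP$ vertices, and it is planar if the gadget is. For EMS use the observations $y=c-b$. This can only increase contrasts.

The $L$ copies of the given profitable set form a connected set $S$ with the same ratio of baseline to count. It has $c(S)-b(S)\ge L$, and both $c(S)$ and $|S|$ are at most $LP$. The first inequality in~(\ref{eq:low}), or the definition of EMS, gives $\Phi(S)\ge L/(2P)$. So the output satisfies
\[
\Phi(\hat S)\ge L^\kappa/(4P^2)>2P^2 .
\]
An isolated vertex or a subset of one copy has $\Phi\le2P^2$. Indeed, its count is at most $P$ and at most $C_0/2$, its baseline is at least one, and Kulldorff's statistic is at most twice EBP when $C\le C_0/2$.

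Hence $\hat S$ meets several copies. Each nonempty intersection with a copy is then connected and contains the root of that copy. Since $c(\hat S)>b(\hat S)$, one of these intersections is profitable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Setting 1.} Given a planar graph on $n_0$ vertices, a set $K$ of terminals and an integer $s\le n_0$, it is NP-complete to decide whether some connected set of at most $s$ vertices contains $K$~\cite{gj}.

Choose a terminal as the root. Assign $e(v)=-1$ to every vertex, add $n_0+1$ at each terminal, and add $s+1-(n_0+1)|K|$ at the root. A set $Y$ containing the root has
\[
e(Y)=s+1-|Y|-(n_0+1)|K\setminus Y| .
\]
Put $c=1+\max\{e,0\}$ and $b=1+\max\{-e,0\}$. The profitable sets are exactly the solutions of the given instance, so Lemma~\ref{lem:amp} applies.

\emph{Setting 2.} For every $\alpha>0$, it is NP-hard to approximate set cover within $(1-\alpha)\ln n_0$ on instances of size $n_0$~\cite{ds}. Fix an integer $q\ge1/(1-\delta)$. Put $\lambda=12q$ and $\rho=e^{-2\lambda}$. Fix an integer $D\ge1$ with $3qDe^{-\rho D/4}\le1$.

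Consider an instance with $u$ elements that has a cover by $s$ sets. Call a family \emph{good} if it has at most $\lambda s$ sets and covers more than $(1-\rho)u$ elements. We show how to find a good family.

Build a gadget whose root is an \emph{element vertex} of depth zero. Each element vertex $x$ of depth $i<D$ receives its own copy of the incidence graph of the instance. All set vertices of that copy are joined to $x$. The element vertices of the copy are the children of $x$, and have depth $i+1$. Assign values as follows.
\begin{itemize}
\item An element vertex of depth $i$ has baseline $su^{D-i}$.
\item The set vertices in its copy have baseline $u^{D-i}$.
\item Element vertices of depth $D$ have count $3qDs$. All other counts are zero.
\end{itemize}
The gadget has polynomial size. We measure totals in units of $su^D$. Taking all element vertices and a cover in every copy gives count $3qD$ and baseline at most $2D+1\le3D$. So Lemma~\ref{lem:amp} produces a profitable set $Y$.

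Suppose that $Y$ selects a good family in none of the copies. Let $f_i$ be the fraction of element vertices of depth $i$ that belong to $Y$. Since $Y$ is connected and contains the root, a child belongs to $Y$ only if its parent does and a selected set in that copy covers it. In particular $1=f_0\ge f_1\ge\dots\ge f_D$.

Call a depth $i<D$ \emph{expensive} if at least half of the element vertices of $Y$ at that depth have more than $\lambda s$ selected sets in their copies. These sets contribute at least $\lambda f_i/2$ to the baseline. At any other depth, $f_{i+1}\le(1-\rho/2)f_i$.

If at least $D/2$ depths are expensive, the baseline of $Y$ is at least $\lambda Df_D/4=3qDf_D$, which is its count. Otherwise $f_D\le e^{-\rho D/4}$, so its count is at most one, which is the baseline of the root. In both cases $Y$ is not profitable. Therefore some copy yields a good family.

Now try every value of $s$, and repeatedly remove the elements covered by a good family. When $s$ is the optimum, this gives a cover of size at most
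\[
\lambda s\Big(1+\frac{\ln u}{\ln(1/\rho)}\Big)=s\Big(\lambda+\frac12\ln u\Big).
\]
By~\cite{ds}, this implies P${}={}$NP.
\end{proof}

\section{Related Work}\label{sec:rel}
\noindent\textbf{A. Connected subgraph detection.} Our starting point is the work of Zhou and Chen~\cite{zc}, and the related matching pursuit method~\cite{cz}. The closest earlier guarantee for general scan statistics is that of Cadena, Chen and Vullikanti~\cite{cadena}. It applies to all graphs, in time exponential in an effective size of the cluster. Our exponent does not depend on the size of the cluster. Approximation schemes are known when the clusters are restricted to rectangles~\cite{apv}. Qian and Saligrama~\cite{qs} analyze the statistical power of a semidefinite relaxation on lattices, which is a different objective from approximating the score.

\smallskip\noindent\textbf{B. Network design.} With edge costs, $k$-MST has a $2$-approximation in general graphs~\cite{garg}, and the quota problem is closely related to it~\cite{jmp}. In planar graphs, approximation schemes based on spanners are known for edge-weighted Steiner tree~\cite{bkm} and its prize-collecting version~\cite{bateni}. The error of the latter is proportional to an objective that includes all uncollected prize. This can be far larger than the cluster being sought. For node weights in planar graphs, the known polynomial-time ratios include $2.4$ for Steiner tree~\cite{by} and $4+\eps$ for $k$-MST~\cite{bls}. Cohen-Addad~\cite{ca} gave quasi-polynomial time schemes for network design problems, including $k$-MST, in minor-free metrics. We are not aware of an earlier polynomial-time scheme for planar $k$-MST or planar node-weighted Steiner tree.

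\smallskip\noindent\textbf{C. Sources of the techniques.} Adding a segment to a solution and charging it to many crossing strands is Mitchell's guillotine method for the Euclidean plane~\cite{m99}, from which we take the word ``dark''. Tiles that reach the boundary of a region play the role of the fences used for independent sets of rectangles~\cite{m21,galvez}. The use of Sperner's lemma to find three legs follows Dujmovi\'c et al.~\cite{dujmovic}, and the invariant of pairwise adjacent pieces goes back to Andreae~\cite{andreae}. The new step in Theorem~\ref{thm:dec} is to combine these ideas along the level sets of a node-weighted distance, so that only vertical paths are ever paid for.

Dynamic programming over a polynomial family of large bags appears in~\cite{fv}, and approximate lists of trade-offs in~\cite{py}. Giving up one part of a solution to create slack follows Chen and Har-Peled~\cite{chp}. The first hardness proof adapts the known hardness of net-worth maximization~\cite{fps}. The second iterates a covering gadget, in the spirit of~\cite{kn}.

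\section{Conclusion}\label{sec:con}
On planar graphs, Kulldorff's statistic, the Poisson statistic and the elevated mean statistic admit polynomial-time approximation schemes at every fixed positive contrast, with no WRSC condition. On general graphs, or without a bound on the contrast, they do not, unless P${}={}$NP. Three questions remain open: whether the running time can be reduced to $f(\eps,\delta)\,n^{O(1)}$, whether the size bound can be met exactly for unequal baselines, and whether Theorem~\ref{thm:dec} extends to graphs that exclude a fixed minor.

\end{document}
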